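# On multi-echelon lot sizing with capacity acquisition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a serial production line in which every echelon buys its own capacity, pays setup and holding costs, and helps to meet an arbitrary dynamic demand at the end of the line. For time-invariant costs, with holding costs that do not decrease downstream, we give a polynomial-time algorithm whose approximation ratio is an absolute constant. The constant is large, but it does not depend on the number of echelons, the horizon or the data. The main tool estimates the time lost in splitting and regrouping lots by the length of a shortest Euclidean path through boxes. The guarantee extends to two-stage stochastic and robust models with explicitly listed scenarios. With arbitrary nonnegative time-varying costs, no constant ratio is possible unless P = NP.

**Keywords:** multi-echelon lot sizing; capacity acquisition; approximation algorithms; lead time; conic programming

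**Mathematics Subject Classification:** 90B30, 90C11, 68W25

## 1. Introduction

The stages of a production line cannot be sized one at a time. A stage with expensive setups favors large lots, whereas a stage with expensive capacity favors a slow, steady flow. Whenever a lot is broken up for a slow stage and collected again, time is lost. This time is paid for in inventory, and early in the horizon it may not be available at all.

For a single echelon, Atamtürk and Hochbaum [1] solve lot sizing with capacity acquisition in polynomial time, and Li and Meissner [2] give a heuristic for convex capacity costs. Guo and Zhang [3] derive facet-defining inequalities, and they name multiple echelons and uncertainty as directions for further work. For a serial line, Zangwill [4] solves the uncapacitated problem. Van Hoesel et al. [5], Hwang et al. [6], and Zhao and Zhang [7] allow a given capacity at the first echelon. Ahmed et al. [8] allow given capacities at all echelons, with a running time exponential in the number of echelons.

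Constant approximation ratios are known for uncapacitated assembly systems (Levi et al. [9]) and for capacitated multi-item problems with one level (Li [10]). Under constant demand, power-of-two policies are nearly optimal (Roundy [11]), and Atkins et al. [12] extend this to finite production rates that are monotone along the line. We know of no earlier constant guarantee for dynamic demand with capacities at arbitrarily many echelons.

We prove such a guarantee for multi-echelon lot sizing with capacity acquisition (MCALS), assuming time-invariant costs and holding costs that do not decrease downstream. The key is a convex measure of lead time. It bounds the time that every plan spends in the line, and suitable unequal lots attain it up to a constant factor. Capacities and lot sizes can therefore be chosen together by one conic program. We also prove that general time-varying costs admit no constant ratio unless P = NP.

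We borrow powers of two from [11], critical paths through sublots from the lot-streaming literature [13], and the idea of square-function estimates from martingale theory [14].

Section 2 states the model and the main theorem. Section 3 proves the lead-time bounds, and Section 4 gives the algorithm. Section 5 treats uncertainty and time-varying costs, and Section 6 lists open questions.

## 2. Problem description and mathematical model

Material passes through echelons $1,\dots,m$ in this order over $n$ periods. The demand in period $t$ is $d_t\ge0$. Write $D_t=d_1+\dots+d_t$ and $D=D_n>0$. Echelon $j$ buys a capacity $C_j$, and its production, setup and stock in period $t$ are $x_{jt}$, $y_{jt}$ and $s_{jt}$. With $x_{m+1,t}=d_t$, MCALS is

$$
\begin{aligned}
\min\quad&\sum_{j=1}^m\Big(a_jC_j+\sum_{t=1}^n(f_jy_{jt}+h_js_{jt})\Big)\\
\text{s.t.}\quad&s_{j,t-1}+x_{jt}=x_{j+1,t}+s_{jt},\\
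&0\le x_{jt}\le C_j,\qquad x_{jt}\le Dy_{jt},\\
&y_{jt}\in\{0,1\},\qquad s_{jt}\ge0,\qquad s_{j0}=s_{jn}=0 .
\end{aligned}
$$

The data are rational. Time-invariant unit production costs would only add a nonnegative constant. Except in Section 5.2, we assume

$$a_j,f_j\ge0,\qquad 0\le h_1\le\dots\le h_m.\tag{2.1}$$

**Theorem 1.** *There are an absolute constant $\alpha$ and a polynomial-time algorithm that, for every instance of MCALS satisfying (2.1), returns a feasible solution of cost at most $\alpha$ times the optimum.*

We write $X\lesssim Y$ if $X$ is at most an absolute constant times $Y$. Choose the unit of quantity so that $\max_tD_t/t=1$. Then $D_t\le t$, and every feasible solution has $C_j\ge1$. Let $P=\{1,2,4,\dots,\bar c\}$, where $\bar c$ is the first of these numbers that is at least $D$. Restricting capacities to $P$ at most doubles the optimum.

Number the units of demand by $q\in[0,D)$. Let $\tau_j(q)$ be the period in which echelon $j$ makes unit $q$, and let $\tau_{m+1}(q)$ be its due date. A plan is a sequence of nondecreasing, right-continuous, integer-valued functions
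$$1\le\tau_1\le\dots\le\tau_m\le\tau_{m+1}.$$
The level sets of $\tau_j$ are its *lots*, and $N_j$ is their number. Each lot has length at most $C_j$, so

$$\tau_j(q')-\tau_j(q)\ge\lfloor(q'-q)/C_j\rfloor\qquad(q\le q').\tag{2.2}$$

The holding cost is $\sum_jh_j\int(\tau_{j+1}-\tau_j)$. Put $E_j=\int(\tau_{m+1}-\tau_j)$. Define a set $H$ of echelons by starting with $1$ and following each $j\in H$ with the first $i$ such that $h_i>2h_j$. The *class* of $j\in H$ consists of $j$ and the echelons after it that precede the next element of $H$. We have

$$\sum_{j\in H,\ j\le i}h_j\le2h_i .\tag{2.3}$$

Hence the holding cost and $\sum_{j\in H}h_jE_j$ are within a factor of two of each other.

## 3. Lead-time bounds for MCALS

### 3.1. A measure of lead time

A *segment* $I$ is an interval of echelons, renumbered $1,\dots,p$ in this section, together with nominal lot sizes $B_i$, capacities $C_i\ge B_i$, and a top scale $R\ge\max_iB_i$, all in $P$. Let $c_I=\min_iC_i$.

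For vectors $g$ indexed by the pairs $c<b$ in $P$, define
$$\|g\|=\Big(\sum_{c<b}(b/c)^2(g^{bc})^2\Big)^{1/2}.$$
A *route* is a sequence $g_0,\dots,g_{p+1}$ with entries in $[0,1]$ such that $g_0=g_{p+1}=0$ and, for $1\le i\le p$,

$$g_i^{bc}=0\ \text{ if } b\le B_i,\qquad g_i^{bc}=1\ \text{ if } C_i\le c<b\le R.\tag{3.1}$$

Let $\Lambda(I)$ be the least length $\sum_e\|g_e-g_{e-1}\|$ of a route. Deleting echelons cannot increase it. Moreover,

$$\Lambda(I)=0\ \text{ if }R\le c_I,\qquad \Lambda(I)\ge R/c_I\ge2\ \text{ otherwise.}\tag{3.2}$$

**Example** Let $\nu+1$ echelons with $B_i=C_i=R\ge2$ alternate with $\nu$ echelons with $B_i=C_i=1$. A lot of size $R$ loses at least $R-1$ periods at each slow echelon before it is complete again. Correspondingly, $2\nu R\le\Lambda(I)\le\frac83\nu R$.

Both lead-time bounds use the following construction. Give each edge $e=(e-1,e)$, $1\le e\le p+1$, a length $\ell_e>0$, and place $0,\dots,p+1$ on a line accordingly. Let $\ell=\sum_e\ell_e$.

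For $b\in P$ with $b\le R$, the *$b$-peaks* are $0$, $p+1$, and the echelons with $B_i\ge b$. Between consecutive $b$-peaks, let $u^b$ be the least concave function that vanishes at both peaks and is at least $1/C_i$ at each echelon $i$ between them. The *$b$-pins* are the $b$-peaks and the echelons with $u_i^b=1/C_i$. A *$b$-leg* $L$ joins consecutive $b$-pins and has length $\ell(L)$. The function $u^b$ is affine on each leg. Since $u^{b/2}\le u^b$, every $b$-pin is a $(b/2)$-pin, so every $b$-leg is a union of $(b/2)$-legs.

A *$b$-rise* is a sequence of consecutive $b$-legs $L_1,\dots,L_\nu$, running left or right from a $b$-peak to a pin $v$ with $C_v<b$, along which $u^b$ strictly increases. If its length is $d$, its *weight* is $(b/C_v)^2/d$. The value of $u^b$ at least doubles from pin to pin. By concavity, so does the distance from the peak. Therefore

$$\ell(L_k)\le2^{k-\nu}d.\tag{3.3}$$

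Let $\mathcal E$ be the total weight of all rises at all scales. Let $\sigma_e^b$ be $b$ times the absolute slope of $u^b$ on $e$ if $u^b>1/b$ at some end of the leg containing $e$, and zero otherwise. Put $W_e=\sum_b(\sigma_e^b)^2$.

**Proposition 2.** *We have $\sum_e\ell_eW_e\le\mathcal E$ and $\Lambda(I)\le2\sqrt{\ell\mathcal E}$. Every route satisfies $\mathcal E\le\sum_e\|g_e-g_{e-1}\|^2/\ell_e$.*

*Proof.* A $b$-leg with $\sigma^b\ne0$ is the last leg of a $b$-rise. On it, $u^b$ changes by at most $1/C_v$ and has absolute slope at most $1/(C_vd)$. Its contribution to $\sum_e\ell_e(\sigma_e^b)^2$ is thus at most the weight of that rise.

For the second claim, let $g_i^{bc}$ be $2cu_i^b-1$ truncated to $[0,1]$ when $b\le R$, and zero when $b>R$. This is a route. Coordinate $(b,c)$ changes only while $u^b\in[1/(2c),1/c]$. These bands do not overlap and lie above $1/b$, so $\|g_e-g_{e-1}\|\le2\ell_e\sqrt{W_e}$. Now apply the Cauchy–Schwarz inequality.

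For the last claim, fix $(b,c)$. The $b$-rises ending at pins of capacity $c$ are edge-disjoint. Along each one, $g^{bc}$ goes from $0$ to $1$, so $\sum_e(g_e^{bc}-g_{e-1}^{bc})^2/\ell_e\ge1/d$ there. Multiply by $(b/c)^2$ and sum. $\square$

### 3.2. A lower bound for every plan

**Theorem 3.** *Let $I$ be a segment, and let $\theta_0\le\dots\le\theta_{p+1}$ be nondecreasing, right-continuous, integer-valued step functions on $[0,V)$. Suppose that the lots of $\theta_i$ have length at most $C_i$ for $1\le i\le p$. Suppose also that $\theta_i$ has at most $V/(4b)$ lots whenever $i$ is a $b$-peak with $2\le b\le R$. Then*
$$V\Lambda(I)\lesssim\int_0^V(\theta_{p+1}-\theta_0).$$

The hypothesis only counts lots. They need not be equal or aligned between echelons. In the proof, we average production times over longer and longer intervals of units. Each rise forces a bounded concave potential to increase.

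*Proof.* We may assume $R\ge2$, so $V\ge4R$. Let $V'\ge3V/4$ be the largest multiple of $R$ not exceeding $V$, and take $q$ uniform in $[0,V')$. Add $i\varepsilon$ to $\theta_i$, and set $\ell_e=\mathbb E(\theta_e-\theta_{e-1})>0$. By Proposition 2, it suffices to prove $\mathcal E\lesssim\ell$ and let $\varepsilon\to0$.

Let $\theta_i^b(q)$ be the mean of $\theta_i$ on the dyadic interval of length $b$ containing $q$. For a $b$-leg $L$ with ends $i<k$, define
$$\mu_L=\frac{\theta_k^b-\theta_i^b}{\ell(L)},\qquad \mu_L+\xi_L=\frac{\theta_k^{b/2}-\theta_i^{b/2}}{\ell(L)}\quad(b\ge2).$$
Then $\mathbb E\mu_L=1$. The variable $\xi_L$ takes opposite values on the two halves of each such interval, and $|\xi_L|\le\mu_L$. With the convention $0/0=0$, put
$$\Psi_b=\sum_L\ell(L)\,\mathbb E\sqrt{\mu_L},\qquad G_b(L)=\ell(L)\,\mathbb E\big[\xi_L^2/\mu_L^{3/2}\big].$$
We have $0\le\Psi_b\le\ell$. Since the $(b/2)$-legs refine the $b$-legs, concavity gives $\Psi_{b/2}\le\sum_L\ell(L)\,\mathbb E\sqrt{\mu_L+\xi_L}$. The inequality
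$$\tfrac12\big(\sqrt{\mu+\xi}+\sqrt{\mu-\xi}\big)\le\sqrt\mu-\frac{\xi^2}{8\mu^{3/2}}$$
then gives $\Psi_{b/2}\le\Psi_b-\frac18\sum_LG_b(L)$. Thus

$$\sum_{b\ge2}\sum_LG_b(L)\le8\ell.\tag{3.4}$$

Consider a $b$-rise $L_1,\dots,L_\nu$ of length $d$ from a peak $i$ to a pin $v$. With probability at least $2/3$, the function $\theta_i$ is constant on the dyadic interval of length $b$ containing $q$. As in (2.2), the means of $\theta_v$ on the two halves of that interval differ by at least $b/(2C_v)$. On this event,
$$\sum_k\ell(L_k)|\xi_{L_k}|\ge\frac b{4C_v}.$$
By Markov's inequality, with probability at least $2/3$ we have $\mu_{L_k}\le20\cdot2^{(\nu-k)/3}$ for all $k$. Then (3.3) gives
$$\sum_k2^{(\nu-k)/4}\ell(L_k)\mu_{L_k}^{3/2}\lesssim d.$$
Both events occur with probability at least $1/3$. Applying the Cauchy–Schwarz inequality on their intersection and taking expectations, we obtain
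$$\frac{(b/C_v)^2}{d}\lesssim\sum_{k\le\nu}2^{-(\nu-k)/4}G_b(L_k).$$
The $b$-rises containing a given leg start at the same peak and have different values of $\nu$. Summing over all rises and using (3.4) proves $\mathcal E\lesssim\ell$. $\square$

### 3.3. Lots that attain the bound

A *cut set* $Z_i\subset[0,\infty)$ is a locally finite set containing $0$. It lists the units at which echelon $i$ may start a lot. Let $\pi_i(q)$ be the largest point of $Z_i$ not exceeding $q$.

A *chain* through $I$ is a sequence $q_1,\dots,q_{p+1}\ge0$ with $q_{i+1}\ge\pi_i(q_i)$. Its *displacement* is $\Delta=q_{p+1}-q_1$, and its *duration* is
$$\sum_i\psi\Big(\frac{q_{i+1}-q_i}{C_i}\Big),\qquad \psi(x)=\begin{cases}x,&x\ge3,\\0,&x<3.\end{cases}$$
Chains play the role of critical paths. Enlarging the cut sets only removes chains. Once a chain is at or above a cut point common to all remaining echelons, it stays there.

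**Theorem 4.** *For every segment $I$, one can find in polynomial time cut sets $Z_i$ of period $R$ such that $Z_i$ contains the multiples of $B_i$, has at most $2R/B_i$ points per period, and every chain has duration*
$$\lesssim\Lambda(I)+\lfloor\Delta^+/c_I\rfloor.$$
*If $\Lambda(I)=0$, then $Z_i$ consists exactly of the multiples of $B_i$.*

We repeatedly halve a lot, moving one half earlier and the other later. Where this uses up too much of the available time, the following lots are made smaller. This happens rarely enough to keep the number of lots under control.

*Proof.* Ben-Tal and Nemirovski [15] give a polynomial-size linear system whose projection contains the cone $\|g\|\le t$ and is contained in the cone $\|g\|\le2t$. Linear programming therefore gives a route of length at most $2\Lambda(I)$. Choose positive rational $\ell_e$ between $\|g_e-g_{e-1}\|$ and $\|g_e-g_{e-1}\|+1/(p+1)$. Proposition 2 gives

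$$\ell+\sum_e\ell_eW_e\lesssim\Lambda(I)+1.\tag{3.5}$$

*Construction.* Each dyadic interval $J\subseteq[0,R)$ with $|J|\ge1$ receives times $\theta_0(J),\dots,\theta_{p+1}(J)$ and a partition of the edges into legs. Each leg is a $b$-leg for its own *label* $b\ge|J|$, and it carries a *score*. For $J=[0,R)$, use the $R$-legs with label $R$ and score $0$, and set
$$\theta_0(J)=0,\qquad\theta_e(J)-\theta_{e-1}(J)=\ell_e(5+W_e).$$

Suppose $|J|\ge2$. Let $w(J)$ be affine on each current leg, with value $2(1/C_i-1/|J|)^+$ at each end $i$ of a leg, and value zero at $0$ and $p+1$. At an end of a leg labeled $b$, this value equals $2(u_i^b-1/|J|)^+$. Indeed, at a peak $1\le i\le p$ both expressions vanish, because $|J|\le b\le B_i\le C_i$. By convexity,

$$2(1/C_i-1/|J|)^+\le w_i(J)\le2/c_I\qquad(1\le i\le p).\tag{3.6}$$

For the left and right halves $J_-,J_+$, put
$$\theta_i(J_\pm)=\theta_i(J)\pm\tfrac14|J|\,w_i(J).$$
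On a leg labeled $b$, this changes every rate $(\theta_e-\theta_{e-1})/\ell_e$ by the same amount $(|J|/b)\xi$. Here $|\xi|\le\sigma_e^b/2$, and $\xi$ has opposite signs in the two halves. In each half, add $-\xi-\xi^2/2$ to the score of the leg, and proceed as follows.

- If the score is below $2$, replace the leg by its $(b/2)$-legs, each with label $b/2$ and this score.
- Otherwise the leg *stalls*: keep it and its label, and reset its score to $0$.

The partitions only become finer, so (3.6) implies $w(J_\pm)\le w(J)$ whenever $|J_\pm|\ge2$. For $q$ in a unit interval $J$, let $\theta_i(q)=\theta_i(J)$. Extend by $\theta_i(q+R)=\theta_i(q)+2R/c_I$.

*The times are ordered.* Follow one edge $e$ through successive halvings. After $k$ stalls, $|J|/b=2^{-k}$. In the steps up to and including the next stall, the labels are distinct, so $\sum\xi^2\le W_e/4$. The score never exceeds $5/2$. The rate on $e$ therefore falls by at most $2^{-k}(5/2+W_e/8)$ during these steps. Its total fall is at most $5+W_e/4$. Hence $\theta_{e-1}(q)\le\theta_e(q)$ for all $q$.

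*There are few cuts.* Let $Z_i$ consist of the multiples of $B_i$ and the midpoints of all $J$ with $w_i(J)>0$, repeated with period $R$. If $w_i(J)=0$, then $\theta_i$ is constant on $J$. Thus $\theta_i$ is constant between cut points.

Choose the halves at random and follow the edge $(i-1,i)$. Since $\cosh\xi\le e^{\xi^2/2}$, the exponential of the score is a supermartingale between resets. Each further stall thus has conditional probability at most $e^{-2}<1/4$.

If $w_i(J)>0$, the label on this edge exceeds $B_i$. For $|J|=B_i/2^k$ with $k\ge0$, this requires at least $k+1$ stalls. Apart from the multiples of $B_i$, the number of cut points per period is therefore at most
$$\sum_{k\ge0}\frac{2^kR}{B_i}\,4^{-k-1}=\frac R{2B_i}.$$
If $\Lambda(I)=0$, then $R\le c_I$ and every $w(J)$ vanishes.

*Chains are short.* Fix $i$. Assign to $J$ the time interval centered at $\theta_i(J)$ of length $|J|\,w_i(J')$, where $J'$ is the parent of $J$. For $[0,R)$ and its translates by multiples of $R$, use length $2R/c_I$. The time intervals of two halves are consecutive and lie in that of their parent. Hence $\theta_i$ is nondecreasing.

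By (3.6) when $C_i<R$, and by the periodic extension otherwise, each dyadic interval of length $C_i$ occupies at least one unit of time. Thus $\theta_i(q+xC_i)-\theta_i(q)\ge x-2\ge x/3$ for $x\ge3$.

Every step of a chain has $\theta_i(q_{i+1})\ge\theta_i(q_i)$. Its duration is therefore at most
$$3\sum_i\big(\theta_i(q_{i+1})-\theta_i(q_i)\big)\le3\big(\theta_p(q_{p+1})-\theta_1(q_1)\big)\lesssim\Lambda(I)+1+\frac{\Delta^++R}{c_I},$$
by (3.5). If $\Lambda(I)>0$, the theorem follows from (3.2). Otherwise $R\le c_I$. A chain of positive duration then has a step of at least $3c_I$. It falls by less than $R$ before this step and by less than $R$ after it. So $\Delta>c_I$, and the theorem follows again. $\square$

## 4. An approximation algorithm

### 4.1. A conic program

We need three further ingredients.

First, compute an optimal uncapacitated plan $\tau^U$, with setup and holding cost $U\ge\sum_jf_j$. By [4], this can be done in polynomial time so that $s_{j,t-1}x_{jt}=0$ for all $j,t$. The left end of a lot is then also the left end of a lot at every later echelon.

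Second, define
$$\varphi_c(q)=\max_{q\le q'<D}\big\{\tau_{m+1}(q)-\tau_{m+1}(q')+\lfloor(q'-q)/c\rfloor\big\},\qquad\Phi(c)=\int_0^D\varphi_c .$$
The function $\Phi$ is nonincreasing and vanishes for $c\ge\bar c$. For $c\in P$ it is computable in polynomial time, since $\varphi_c$ changes only at points $D_t-kc$. By (2.2), every plan has $E_j\ge\Phi(\min_{i\ge j}C_i)$.

Third, divide the demand into nonempty *blocks* $Q_1,\dots,Q_S$. Block $Q_r$ has left end $o_r$ and consists of the units with $T_r\le\tau_{m+1}<2T_r$, where $T_1<\dots<T_S$ are powers of two. A set $A_j\subseteq[1,S]$ containing $1$ divides the demand into *runs*, which start at the points $o_r$, $r\in A_j$. We use nested sets $A_1\subseteq\dots\subseteq A_{m+1}=[1,S]$. Runs allow an echelon to use different lot sizes as more time becomes available.

The program has the following variables in $[0,1]$, with $b,c\in P$.

- $\gamma_{jc}$ represents $C_j\le c$, and $\gamma_{j\bar c}=1$.
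- $\beta^r_{jb}$ represents $B_j^r\ge b$, and $\beta_{j1}^r=1$. The lot sizes $B^0$ control inventory, and $B^1,\dots,B^S$ control the deadlines of the blocks.
- $z_{jr}$ represents $r\in A_j$. Write $z_j(r,k]=\sum_{l=r+1}^kz_{jl}$.

The fractional form of (3.1) is

$$\beta_{kb}+\gamma_{ic}-1\le g_i^{bc}\le1-\beta_{ib}.\tag{4.1}$$

Let $\mathcal L_j^0$ be the least length of a sequence through $[j,m]$, with zero ends and entries in $[0,1]$, that satisfies (4.1) for $\beta=\beta^0$ and all $i,k\in[j,m]$. For $r\ge1$, define $\mathcal L^r$ in the same way on $[1,m]$, with $\beta=\beta^r$ and only $k\ge i$. The existence of these sequences is part of the constraints. Put

$$
\begin{aligned}
F={}&U+\sum_jf_j\Big[\sum_rz_{jr}+\sum_b\frac1b\Big(D(1-\beta_{jb}^0)+\sum_k|Q_k|\max_{1\le r\le k}\big(1-\beta_{jb}^r-z_j(r,k]\big)\Big)\Big]\\
&+\sum_{j\in H}h_j\Big[D\mathcal L_j^0+\sum_c\big(\Phi(c)-\Phi(2c)\big)\max_{i\ge j}\gamma_{ic}\Big]
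\end{aligned}
$$

and $\hat C_j=1+\sum_cc(1-\gamma_{jc})$. For a sufficiently large absolute constant $K_0$, consider

$$\min\Big\{\sum_ja_j\hat C_j+F:\ \mathcal L^r\le K_0T_r\ \ (r\ge1),\quad z_{jr}\le z_{j+1,r}\ \ (j<m)\Big\}.\tag{4.2}$$

With the sequences $g$ as variables, this is a second-order cone program of polynomial size.

**Proposition 5.** *For every feasible plan with capacities in $P$, program (4.2) has a solution in which $\gamma$ represents these capacities, $\hat C_j=C_j$, and $F$ is at most an absolute constant times the setup and holding cost of the plan.*

*Proof.* We choose lot sizes and runs, and give the variables the corresponding $0$–$1$ values. The term $U$ and the terms involving $\Phi$ are bounded by the observations above.

*Inventory.* Let $B_j^0$ be the largest element of $P$ not exceeding $D/(8N_j)$, or $1$ if there is none. Then $B_j^0\le C_j$ and $\sum_{b>B_j^0}D/b\le D/B_j^0\le16N_j$.

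Fix $j\in H$, and let $k\ge j$ attain $R=\max_{i\ge j}B_i^0$. Keep only the middle half of each lot of $k$, and join these halves into an interval of length $D/2$. This does not increase the number or the length of the lots at any echelon.

On the middle half of a lot $[x,x+\lambda)$, let the two outer functions in Theorem 3 equal $\tau_j(x+\lambda/4)$ and $\tau_{m+1}(x+3\lambda/4)$. They have at most $N_k$ lots each. Their distances from $\tau_k$ are bounded by $\tau_k-\tau_j$ on the first quarter of the lot and by $\tau_{m+1}-\tau_k$ on the last quarter. The integral of their difference is therefore at most $2E_j$. Theorem 3 gives $D\mathcal L_j^0\lesssim E_j$.

*Runs.* Construct the runs of $j$ from those of $j+1$. Keep each run on which $\tau_j$ is not constant, and merge consecutive runs on which it has the same constant value. Then $|A_j|\le2N_j$. Each run of $j$ is either a run of $j+1$ or contained in one lot of $j$.

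If a run $K$ meets $N_j(K)$ lots, then $\sum_KN_j(K)\le3N_j$. For $Q_r\subseteq K$, let $B_j^r$ be the largest element of $P$ not exceeding $|K|/(4N_j(K))$, or $1$ if there is none. Then $B_j^r\le C_j$ and $|K|/B_j^r\le8N_j(K)$. In the maximum over $r$ in $F$, blocks of earlier runs give nonpositive terms. So the coefficient of $f_j$ is $\lesssim N_j$.

*Deadlines.* Fix $r$. Divide the line into maximal intervals $I_1,\dots,I_\nu$ on which the run containing $Q_r$ is the same. Call these runs $K_1\supset\dots\supset K_\nu$. For $l<\nu$, the last echelon of $I_l$ makes all of $K_l$ in one period $t_l$. Put $t_0=0$ and $t_\nu=2T_r$.

Then $t_{l-1}\le\tau_i\le t_l$ on $K_l$ for $i\in I_l$. For $l=\nu$, the upper bound holds because either $K_\nu=Q_r$ or $\tau_m$ is constant on $K_\nu$.

Apply Theorem 3 on $K_l$ with these constant outer functions. As top scale, take the largest element of $P$ not exceeding $|K_l|/4$, or $1$ if there is none. It is at least $B_i^r$ for every $i$ in or after $I_l$. We obtain a route of length $\lesssim t_l-t_{l-1}$. Concatenation gives $\mathcal L^r\lesssim T_r$, which fixes $K_0$. $\square$

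### 4.2. Rounding

**Proposition 6.** *From any solution of (4.2), even with $2K_0$ in place of $K_0$, one can construct in polynomial time a feasible plan with capacities $\lesssim\hat C_j$ and with setup and holding cost $\lesssim F$.*

*Proof.* We proceed in five steps.

**1. Thresholds.** Let $C_j$ be the smallest $c$ such that $\gamma_{jc'}\ge3/4$ for all $c'\ge c$. Then $C_j\le8\hat C_j$. Let $B_j^r$ be the largest $b$ such that $\beta_{jb'}^r\ge3/4$ for all $b'\le b$.

By (4.1), $g_i^{bc}\le1/4$ if $b\le B_i^r$. Likewise, $g_i^{bc}\ge1/2$ if $C_i\le c<b\le B_k^r$ for a permitted $k$. In particular, $B_i^r\le C_i$. Replace each entry $g$ by $4g-1$ truncated to $[0,1]$. These entries become $0$ and $1$, respectively, and lengths grow by a factor of at most four.

For $j=m,\dots,1$, choose a minimal subset of $A_{j+1}$ that meets every interval $(r,k]$ with $z_j(r,k]\ge1/8$. This is possible since $z_j\le z_{j+1}$. Add $1$ to obtain $A_j$. Each chosen point has such an interval containing no other chosen point, and these intervals cover each index at most twice. Hence $|A_j|\le1+16\sum_rz_{jr}$. This kind of nested rounding is also used for multi-level aggregation [16].

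**2. Cut sets.** Let $Z_j\subset[0,D)$ be the union of three families.

(a) Take the left ends of the lots of $\tau_j^U$.

(b) For $j\in H$, put $R_j=\max_{i\ge j}B_i^0$ and $c_j=\min_{i\ge j}C_i$. Let $\Lambda_j$ be the value of $\Lambda$ for $[j,m]$ with lot sizes $B^0$ and top scale $R_j$. Step 1 gives $\Lambda_j\le4\mathcal L_j^0$. Apply Theorem 4 to the class of $j$ with these data. Since $R_j\le2D+1$, echelon $i$ receives $\lesssim1+D/B_i^0$ points.

(c) Fix $r\ge1$. The echelons with $r\in A_j$ form a final part of the line. Let $V_j^r$ be the length of the run of $j$ starting at $o_r$. It is nonincreasing in $j$. Let $B_j'$ be the largest element of $P$ not exceeding $\min\{B_j^r,\max(V_j^r,1)\}$.

Divide these echelons into maximal segments on which both
$$R=\max_{i\ge j}B_i'\qquad\text{and}\qquad\hat c=\min_{1\le i\le j}C_i$$
are constant. Apply Theorem 4 to each segment with lot sizes $B'$ and top scale $R$. Translate the cut sets by $o_r$ and keep their points in the run. Since $R\le\max(V_j^r,1)$, the run receives $\lesssim1+V_j^r/B_j^r$ points.

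If $B_j^r=\bar c$, this count is bounded by a constant. Otherwise, for every block $Q_k$ of the run and $b=2B_j^r$, we have $1-\beta_{jb}^r-z_j(r,k]>1/8$. So $V_j^r/B_j^r$ is paid for by the terms of these blocks in $F$. The same argument applies to (b). Consequently,

$$\sum_jf_j|Z_j|\lesssim F.\tag{4.3}$$

We also claim that the segments in (c), for a fixed $r$, satisfy

$$\sum_I\Lambda(I)+\sum_{I:\,R>\hat c}R/\hat c\ \lesssim\ T_r.\tag{4.4}$$

Let $g$ be the rounded sequence for block $r$. Its length is $\lesssim T_r$. In the second sum, keep only the first segment for each value of $\hat c$. Among these, keep only the last for each value of $R$. Each step loses at most a factor of two.

For a remaining segment, $g^{R\hat c}$ equals $1$ at the first echelon of capacity $\hat c$, and it equals $0$ at the last echelon with top scale $R$. The former echelon starts the segment, unless this is the very first segment. The stretches between these pairs of echelons are therefore disjoint. Each contributes at least $R/\hat c$ to the length of $g$, which bounds the second sum.

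For the first sum, $\Lambda(I)=0$ if $R\le\hat c$. Otherwise, restrict $g$ to $I$ and to the coordinates $\hat c\le c<b\le R$. Joining its two ends to zero costs at most $4R/\hat c$ and gives a route. This proves (4.4).

**3. The plan.** Let $\kappa\ge4$ be a sufficiently large absolute constant. For $j=m,\dots,1$, define
$$\tau_j(q)=\min_{\pi_j(q)\le q'<D}\Big\{\tau_{j+1}(q')-\Big\lfloor\frac{q'-\pi_j(q)}{\kappa C_j}\Big\rfloor\Big\}.$$
This function is nondecreasing, is at most $\tau_{j+1}$, and has at most $|Z_j|$ lots. Cut points at distance at least $\kappa C_j$ receive different periods. As $Z_j$ contains the multiples of $B_j^0\le C_j$, capacity $(\kappa+1)C_j$ suffices.

Since $q-\pi_j(q)<C_j$, the floor is at most $(2/\kappa)\psi((q'-q)/C_j)$. Expanding the recursion shows that, for every $j$ and $q$, some chain through $[j,m]$ with $q_j=q$ satisfies

$$\tau_j(q)\ge\tau_{m+1}(q_{m+1})-\frac2\kappa\cdot\text{duration}.\tag{4.5}$$

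**4. The plan fits in the horizon.** Consider a chain through the whole line, and let $t=\tau_{m+1}(q_{m+1})$. Then $q_{m+1}<D_t\le t$.

Let $o_{r_i}$ be the start of the run of $i$ containing $q_i$. Nestedness makes $r_i$ nondecreasing and gives $o_{r_i}\le q_{m+1}$. Hence $T_{r_i}\le t$.

Divide the chain into pieces on which $r_i=r$ and the segment from (c) are constant. After translation by $-o_r$, a piece extends by constant steps to a chain through its segment. Its duration is thus $\lesssim\Lambda(I)+\lfloor\Delta^+/\hat c\rfloor$.

Follow the index $\lfloor(q-o_r)/\hat c\rfloor$ along the chain. It starts nonnegative and ends at most at $t$.

- In a piece with $\Delta\ge0$, it grows by at least $\lfloor\Delta/\hat c\rfloor$.
- In any other piece, it falls by at most $R/\hat c$, and it does not fall if $R\le\hat c$. This is because the translated multiples of $R$ are common cut points of the segment.
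- Between pieces, a decrease of $\hat c$ cannot lower it. A change from $r$ to $r'$ lowers it by at most $o_{r'}-o_r+1$, and these losses total at most $2t$.

By (4.4), the duration of the chain is $\lesssim t+\sum_{T_r\le t}T_r\lesssim t$. For large $\kappa$, (4.5) gives $\tau_1>0$. As $\tau_1$ is integer-valued, the plan is feasible.

**5. Inventory.** We claim that a chain through $[j,m]$, $j\in H$, has duration

$$\lesssim\sum_{i\in H,\ i\ge j}\Lambda_i+\big\lfloor(q_{m+1}-q_j)^+/c_j\big\rfloor.\tag{4.6}$$

If $\Lambda_j=0$, apply Theorem 4 to all of $[j,m]$. Its cut sets are the multiples of $B_i^0$, which belong to $Z_i$.

Otherwise, cut the chain at successive elements $j=j_1<\dots<j_\nu$ of $H$. Stop at the first with $\Lambda_{j_\nu}=0$, or at the last element of $H$. Piece $l$ has displacement $\Delta_l$ and duration $\lesssim\Lambda_{j_l}+\Delta_l^+/c_{j_l}$.

Both $\Delta_l$ and $q_{m+1}-q_{j_l}$ exceed $-R_{j_l}$. Also, $c_{j_l}$ is nondecreasing and $R_{j_l}$ is nonincreasing in $l$. Summation by parts gives
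$$\sum_l\frac{\Delta_l^+}{c_{j_l}}\le\sum_l\frac{\Delta_l+R_{j_l}}{c_{j_l}}\le\frac{q_{m+1}-q_j}{c_j}+2\sum_l\frac{R_{j_l}}{c_{j_l}}.$$
By (3.2), each ratio in the last sum is at most $\Lambda_{j_l}$, except possibly the final one, which is then at most $1$. Since $\Lambda_j\ge2$, (4.6) follows.

Now insert (4.6) into (4.5), with $\kappa$ large. If $q_{m+1}\ge q$, use the definition of $\varphi_{c_j}$. If $q_{m+1}<q$, the cuts in (a) keep $q_{m+1}$ in the same lot of $\tau_j^U$ as $q$, so $\tau_{m+1}(q_{m+1})\ge\tau_j^U(q)$. Integration gives
$$E_j\le\int(\tau_{m+1}-\tau_j^U)+\Phi(c_j)+D\sum_{i\in H,\ i\ge j}\Lambda_i .$$
By Step 1, $\Phi(c_j)$ is at most $4/3$ times the corresponding sum in $F$. Using (2.3), we obtain $\sum_{j\in H}h_jE_j\lesssim F$. Together with (4.3), this proves the proposition. $\square$

*Proof of Theorem 1.* Replace the cones in (4.2) by the linear approximations of [15], and solve the resulting linear program. Its solution is feasible with $2K_0$ in place of $K_0$, and its true objective value is at most twice the optimum of (4.2). Propositions 5 and 6 complete the proof. $\square$

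**Remark** If feasible capacities are given, round them into $P$ and fix $\gamma$. The algorithm then exceeds each capacity by at most a constant factor. Its setup and holding cost is within a constant factor of the optimum for the given capacities.

## 5. Extensions to uncertainty and time-varying costs

### 5.1. Two-stage stochastic and robust optimization

Let $\Omega$ be an explicitly listed set of scenarios, each with its own demands and its own setup and holding costs. Capacities are bought first, and the plan is chosen after the scenario is known.

**Theorem 7.** *Suppose that every scenario has time-invariant costs satisfying (2.1). Capacity cost plus expected operating cost can be minimized within an absolute constant factor in polynomial time. The same holds with the worst-case operating cost in place of the expectation.*

*Proof.* Ignore scenarios with no demand, and scale so that $\max_{\omega,t}D_t^\omega/t=1$. Form one copy of (4.2) per scenario, with its own set $P^\omega$ and its own term $F^\omega$. The copies share $\gamma$, which is indexed by the largest of the sets $P^\omega$ and fixed to $1$ only at its top element. Minimize $\sum_ja_j\hat C_j$ plus the expectation or the maximum of $F^\omega$.

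The proofs of Propositions 5 and 6 use the scaling only through $D_t\le t$ and $C_j\ge1$. They apply to each scenario with capacities truncated at $\max P^\omega$. The rounded capacities depend only on $\gamma$, so they serve all scenarios. $\square$

### 5.2. Time-varying costs

**Theorem 8.** *With arbitrary nonnegative costs $f_{jt}$ and $h_{jt}$, MCALS has no polynomial-time algorithm with a constant ratio unless P = NP. For any $\varepsilon\in(0,1)$, it has none with ratio $2^{\log^{1-\varepsilon}(mn)}$ unless NP has quasi-polynomial-time algorithms.*

Time-varying costs can offer alternative passages through the line, each needing high capacity at two echelons. We encode Label Cover in these choices, as is done for monotone formulas in [17].

*Proof.* A Label Cover instance of size $N$ consists of a bipartite graph with edge set $E$, a label set $\Sigma$, and a nonempty set of allowed label pairs for each edge. For every fixed $\delta>0$, it is NP-hard to distinguish instances in which some labeling satisfies all edges from those in which none satisfies more than a fraction $\delta$. Under quasi-polynomial reductions, the same holds with $\delta=2^{-\log^{1-\varepsilon/2}N}$ [18, 19].

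Fix an integer $\rho\ge1$ and put $\Gamma=2\rho|E|$. Create an echelon $(u,\sigma)$ with unit capacity cost $\deg u$ for each vertex $u$ and label $\sigma$. Add a last echelon $m$ with free capacity.

For each edge $uv$, create consecutive *slots*, one per allowed pair $(\sigma,\sigma')$. A slot consists of one window per echelon, in line order. The windows of $(u,\sigma)$, $(v,\sigma')$ and $m$ have one period, and the others have $|\Sigma|$ periods. One unit is demanded in the last period of the last slot of each edge.

Within an echelon's own windows, a setup costs $1$ at echelon $m$ and nothing at the other echelons. Every other setup costs $\Gamma$. The unit holding cost is $\Gamma$ at the end of each slot for $j<m$, and at the end of each demand period for $j=m$. All other holding costs are zero.

Suppose a labeling satisfies all edges. Give capacity $1$ to its echelons and to $m$, and $1/|\Sigma|$ to the others. Using the matching slot of each edge gives total cost at most $5|E|$.

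Conversely, suppose a plan costs at most $\rho|E|$. It produces only in the windows, and the total stock charged at rate $\Gamma$ is at most $1/2$. Let $k_{uv}$ be the number of slots of $uv$ in which echelon $m$ produces. Its output in such a slot is at most $\min(C_{(u,\sigma)},C_{(v,\sigma')})$ plus the upstream stock carried into the slot. Hence some allowed pair has both capacities at least $1/(2k_{uv})$.

Put $c(u)=\sum_\sigma C_{(u,\sigma)}$. The cost is at least $\sum_{uv}(k_{uv}+c(u)+c(v))$, so the summand is at most $2\rho$ for at least half the edges. Independently give each $u$ the label $\sigma$ with probability $C_{(u,\sigma)}/c(u)$. Each of these edges is satisfied with probability at least $1/(64\rho^4)$. Some labeling therefore satisfies at least a fraction $1/(128\rho^4)$ of all edges.

Choosing the largest $\rho$ with $128\rho^4\delta<1$ gives a gap of order $\delta^{-1/4}$. Since $mn$ is polynomial in $N$, both claims follow. $\square$

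## 6. Concluding remarks

With time-invariant costs and holding costs that do not decrease downstream, the capacities and lots of a serial line of any length can be chosen within a constant factor of optimal in polynomial time. We have not optimized the constant, and the value given by the proof is far too large to be a practical guarantee.

Several questions remain. We have not determined the best possible ratio, or the exact complexity of MCALS under (2.1). Theorem 8 drops both time invariance and the ordering of holding costs, so either assumption alone might suffice for a constant ratio. Assembly systems and lines with demand at intermediate echelons are natural next cases.
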